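# A short convergence proof for inexact stabilized Benders' decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Ackooij, Frangioni and de Oliveira showed that the cutting-plane method over a finite set terminates with an on-demand inexact oracle, under two conditions on the target and accuracy sent to the oracle. We give a short proof of this theorem, including the cases of zero tolerance and of an infeasible problem, assuming as they do that feasibility cuts are valid. In an infinite run every late iterate is visited again, and a single chain of inequalities, written at the return visit, gives a contradiction. The same chain handles their trust-region method, when the radius is enlarged finitely often, and their level method, when the level set is empty finitely often and the level is raised finitely often.

**Keywords:** Benders' decomposition, cutting-plane method, inexact oracles, stabilization, finite termination

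**Mathematics Subject Classification (2020)** 90C11 · 90C25 · 49M27

## 1 Introduction

We consider the Cutting-Plane Method (CPM) for minimizing a function over a finite set, when the function is known only through lower and upper estimates whose quality is requested at each call. This situation arises in Benders' decomposition if the subproblems are stopped early. The basic convergence result is Theorem 2 of van Ackooij, Frangioni and de Oliveira [1], on which their results for stabilized methods [1, Theorems 3 and 4] are built. Our aim is to simplify its proof without strengthening its hypotheses.

Benders' method [4] and its generalization [8] can be viewed as the CPM [10] applied to a value function. With exact subproblems and a finite master domain, termination is classical: a repeated iterate closes the gap [8, 9]. Inexact Benders' cuts were studied in [14], and the oracle used here descends from those of [12, 13]. Stabilization by local branching constraints [7] is developed in [2], while [15] adapts the level method of [11]. A recent finite convergence result [6, Proposition 2] allows continuous master variables, but it concerns a different algorithm, which falls back on solving a linear subproblem exactly. For the theorem considered here, the only earlier proof we know is that of [1].

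The difficulty is that an inexact method may return to a point many times without closing the gap. The proof in [1] first settles infeasible problems by reduction to the exact method. It then introduces sets of "tight" and "in-target" iterations, separates iterates by a Cauchy–Schwarz estimate, and distinguishes two cases, one of which requires passing to subsequences. Finiteness of the domain is invoked anew at each stage.

We use finiteness once, to pair every late iteration with a *future* visit to the same point. The resulting chain of inequalities, (6) below, does two jobs. It shows that the oracle's answer was inaccurate. Since the master values converge, it also shows that the algorithm asked for more accuracy. The hypotheses forbid both from holding at all late iterations.

The ingredients are old. The use of repeated iterates comes from the exact case [8], and the two outer inequalities of (6) occur within (13) and (14) of [1]. Our contribution is to join them and apply them to all late iterations at once. This removes the index sets, the norm estimate, the subsequences and the case distinctions. No earlier convergence result is used.

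Section 2 fixes the setting. Section 3 states and proves the main theorem, Section 4 treats the two stabilized methods, and Section 5 concludes.

## 2 The Benders' reformulation

Let $Z\subseteq\{0,1\}^m$. Generalized Benders' decomposition replaces the problem $\min\{f(x): G(x)\le Tz,\ x\in X,\ z\in Z\}$ by

$$v^*:=\min\{\,v(z): z\in Z\,\},\tag{1}$$

where $v(z):=\min\{f(x):G(x)\le Tz,\ x\in X\}$ and $\min\emptyset=\infty$. We need only that $Z$ is finite and that $v$ maps $Z$ to $\mathbb R\cup\{\infty\}$. Problem (1) is *infeasible* if $v^*=\infty$. Given a tolerance $\delta\ge0$, a point $z\in Z$ is *$\delta$-optimal* if $v(z)\le v^*+\delta<\infty$.

A *feasibility cut* at a point $\bar z$ with $v(\bar z)=\infty$ is a constraint that removes $\bar z$ and keeps every point of $Z$ at which $v$ is finite. One is always available [3]:

$$\sum_{s:\,\bar z_s=0}z_s+\sum_{s:\,\bar z_s=1}(1-z_s)\ge1 .\tag{2}$$

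**Remark 1** The same validity requirement is stated in [1, §2], but the cut displayed there has only the first sum of (2), and so removes every $z\le\bar z$. That cut is valid when $T\ge0$, since $v$ is then nonincreasing. It can fail otherwise. For $Z=\{0,1\}$, $X=\{0\}$, $f=G=0$ and $T=-1$, the cut at $\bar z=1$ also removes the feasible point $0$. Our statements allow any valid feasibility cuts.

## 3 The cutting-plane method with an inexact oracle

The *informative on-demand inexact oracle* of [1] receives a point $z\in Z$, an accuracy $\varepsilon\in[0,\infty)$ and a target $\mathtt{tar}\in[-\infty,\infty]$. It returns $\underline v,\bar v\in\mathbb R\cup\{\infty\}$ and, if $\underline v$ is finite, a vector $w$, such that

$$\left[\begin{array}{ll}
\underline v\le v(z)\le\bar v, &\\[2pt]
\underline v+\langle w,y-z\rangle\le v(y)\ \text{ for all } y\in Z &\text{if }\underline v<\infty,\\[2pt]
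\bar v\le\underline v+\varepsilon &\text{if }\underline v\le\mathtt{tar}.
\end{array}\right.\tag{3}$$

Different calls at the same point may give different answers, and $\underline v$ may be finite even though $v(z)=\infty$.

### 3.1 The algorithm and its convergence

At iteration $k$, let $Z^k$ be the set of points not yet removed, and let $\mathcal O_k$ index the earlier calls that had a finite lower estimate. The model of $v$ is

$$\check v_k(z):=\max\{\,\underline v^j+\langle w^j,z-z^j\rangle: j\in\mathcal O_k\,\},\tag{4}$$

with $\check v_k\equiv0$ while $\mathcal O_k=\emptyset$. By (3), $\check v_k\le v$ on $Z$ as soon as $\mathcal O_k\neq\emptyset$. The following is Algorithm 2 of [1]. Here and below, any quantity that is not updated carries over to the next iteration.

---

**Algorithm 1** Inexact CPM

**Step 0.** (Initialization) Choose $\delta\ge0$, $\gamma>0$ and $\varepsilon_1\in[0,\infty)$. Set $Z^1=Z$, $\mathcal O_1=\emptyset$, $v_0^{\rm up}=\infty$ and $k=1$.

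**Step 1.** (Master) Compute $v_k^{\rm low}=\min\{\check v_k(z):z\in Z^k\}$ and, if $Z^k\ne\emptyset$, a minimizer $z^k$.

**Step 2.** (Stopping test) Stop if

$$v_{k-1}^{\rm up}\le v_k^{\rm low}+\delta .\tag{5}$$

On stopping, return $z^{\rm up}$ if $v^{\rm up}_{k-1}<\infty$, and report infeasibility otherwise.

**Step 3.** (Oracle call) Choose $\mathtt{tar}_k$ and call the oracle with $(z^k,\varepsilon_k,\mathtt{tar}_k)$. Set $v_k^{\rm up}=\min\{v_{k-1}^{\rm up},\bar v^k\}$, and set $z^{\rm up}=z^k$ if $v_k^{\rm up}=\bar v^k<\infty$. If $\underline v^k=\infty$, obtain $Z^{k+1}$ by adding a feasibility cut at $z^k$. Otherwise set $\mathcal O_{k+1}=\mathcal O_k\cup\{k\}$ and perform Step 3.1.

**Step 3.1.** (Accuracy control) If $\underline v^k\le v_k^{\rm low}+\gamma$, call the iteration *reducing* and choose $\varepsilon_{k+1}\in[0,\varepsilon_k)$, or keep the value $0$ if $\varepsilon_k=0$. Otherwise choose any $\varepsilon_{k+1}\in[0,\infty)$.

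**Step 4.** (Loop) Increase $k$ by one and go to Step 1.

---

**Theorem 1** *Suppose that the oracle parameters satisfy the following conditions:*

*(i) $\mathtt{tar}_k=\infty$ whenever $v_k^{\rm up}=\infty$;*

*(ii) if the run is infinite and all sufficiently late iterations are reducing, then $\mathtt{tar}_k\ge v_k^{\rm low}+\gamma$ and $\varepsilon_k\le\delta$ hold together for infinitely many $k$.*

*Then Algorithm 1 stops after finitely many iterations, and it either returns a $\delta$-optimal solution of (1) or correctly reports that (1) is infeasible.*

*Proof* *Termination.* Suppose that the run is infinite. Each point of the finite set $Z$ has at most one last visit, so for every large $k$ there is an $h>k$ with $z^h=z^k$. Since $z^k$ was not removed, $\underline v^k$ is finite and $k\in\mathcal O_h$. Evaluating cut $k$ at $z^h=z^k$, and using the failure of (5) at iteration $h$, we get

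$$\underline v^k\ \le\ v_h^{\rm low}\ <\ v_{h-1}^{\rm up}-\delta\ \le\ \bar v^k-\delta .\tag{6}$$

For such $k$ we have $v_k^{\rm up}<\infty$, since otherwise (i) and (3) would give $v_k^{\rm up}\le\bar v^k\le\underline v^k+\varepsilon_k<\infty$. All later master values lie below this number, because (5) fails. They are also nondecreasing, because cuts accumulate. Hence they have a finite limit $L$, and for every large $k$,

$$\underline v^k\le v_h^{\rm low}\le L\le v_k^{\rm low}+\gamma .$$

Thus all late iterations are reducing. By (ii), one of them has $\underline v^k\le\mathtt{tar}_k$ and $\varepsilon_k\le\delta$. Then (3) gives $\bar v^k\le\underline v^k+\delta$, which contradicts (6).

*Correctness.* Let (5) hold. We claim that every $z\in Z$ satisfies

$$v_{k-1}^{\rm up}\le v(z)+\delta .\tag{7}$$

Points outside $Z^k$ have $v(z)=\infty$. If $z\in Z^k$, then $v_k^{\rm low}$ is finite, and by (5) so is $v_{k-1}^{\rm up}$. Hence $\mathcal O_k\ne\emptyset$ and $v_k^{\rm low}\le\check v_k(z)\le v(z)$, which proves the claim. Consequently $v^*=\infty$ if $v_{k-1}^{\rm up}=\infty$, and otherwise $v(z^{\rm up})\le v_{k-1}^{\rm up}\le v^*+\delta$. □

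### 3.2 Comments on the hypotheses

- Theorem 1 contains [1, Theorem 2]. Condition (i) is the same. The second condition in [1] asks for the two inequalities at all sufficiently late iterations of a sequence of consecutive reductions, which implies (ii).
- Condition (i) can be enforced before the call by taking $\mathtt{tar}_k=\infty$ whenever $v^{\rm up}_{k-1}=\infty$. Its only role in the proof is to bound the master values. If (1) is feasible, then $v^*$ is such a bound, and (i) can be dropped from Theorem 1.
- Neither convexity of $v$ nor linearity of the cuts was used. Cut $k$ may be any real-valued minorant of $v$ on $Z$ that takes the value $\underline v^k$ at $z^k$, such as an inexact version of a logic-based cut [9].

## 4 The stabilized methods

### 4.1 Trust-region stabilization

Given a center $\hat z^k\in Z$ and a radius $\mathcal B_k\in[1,m]$, let $D_k:=\{z\in Z:\|z-\hat z^k\|_1\le\mathcal B_k\}$. Note that $D_k=Z$ when $\mathcal B_k=m$. Algorithm 3 of [1] makes the following changes to Algorithm 1.

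---

**Algorithm 2** Trust-region inexact CPM

**Step 0.** Also choose $\hat z^1$, $\mathcal B_1$ and $\beta>0$, and set $\hat v=\infty$.

**Step 1.** Use $Z^k\cap D_k$ in place of $Z^k$.

**Step 2.** If (5) holds and $\mathcal B_k=m$, stop as before. If (5) holds and $\mathcal B_k<m$, choose $\mathcal B_{k+1}\in(\mathcal B_k,m]$ and exclude $D_k$ from all later sets $Z^j$.

**Step 3.** Skip this step if the master problem had no solution. Otherwise proceed as before, with one exception. If $\bar v^k$ is finite and $\bar v^k\le\hat v-\beta$, replace Step 3.1 by a *serious step*: set $\hat z^{k+1}=z^k$ and $\hat v=\bar v^k$, and choose any $\varepsilon_{k+1}\in[0,\infty)$.

---

The radius must be enlarged only finitely often, since radii that increase forever never reach $m$. This is taken for granted in [1]. It is automatic if the radii are integers or come from a finite list.

**Theorem 2** *If (i) and (ii) hold and the radius is enlarged finitely often, then the conclusion of Theorem 1 holds for Algorithm 2.*

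*Proof* The first serious step makes $\hat v$ finite, each further one lowers it by at least $\beta$, and $\hat v\ge v^*>-\infty$. So there are finitely many serious steps. In an infinite run, therefore, $D_k$ eventually equals a fixed set $D$ and (5) always fails. All late iterations are then iterations of Algorithm 1 on $Z^k\cap D$. The termination argument of Theorem 1 concerns only late iterations, so it rules this out.

Whenever (5) holds, the correctness argument of Theorem 1 gives (7) on $Z^k\cap D_k$. That inequality persists at later iterations because $v^{\rm up}$ is nonincreasing. It therefore holds at every point excluded in Step 2, and trivially at every point removed by a feasibility cut. At the final iteration $D_k=Z$, so (7) holds on all of $Z$, and we conclude as before. □

### 4.2 Level stabilization

The level method selects its iterate from $\mathbb Z^k:=\{z\in Z^k:\check v_k(z)\le v_k^{\rm lev}\}$. Algorithm 4 of [1] takes a point of this set nearest to a stability center. As observed there, any point will do.

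---

**Algorithm 3** Level inexact CPM

**Step 0.** (Initialization) Run Algorithm 1 until it reaches Step 2 with $v_{k-1}^{\rm up}<\infty$, and keep its data. If it stops earlier, stop with its output.

**Step 1.** (Stopping test) If (5) holds, return $z^{\rm up}$.

**Step 2.** (Master) Choose $v_k^{\rm lev}\in[v_k^{\rm low},\,v_{k-1}^{\rm up}-\delta)$. If $\mathbb Z^k=\emptyset$, choose $v_{k+1}^{\rm low}\in[v_k^{\rm lev},v^*]$ and go to Step 4. Otherwise choose $z^k\in\mathbb Z^k$.

**Step 3.** (Oracle call) Proceed as in Algorithm 1, except that the iteration is now reducing if $\underline v^k\le v_k^{\rm lev}$.

**Step 4.** (Loop) Increase $k$ by one and go to Step 1.

---

An empty level set implies $v_k^{\rm lev}<v^*$, so the choice $v_{k+1}^{\rm low}=v_k^{\rm lev}$ is always admissible in Step 2.

**Theorem 3** *Assume (i), and assume (ii) with $v_k^{\rm lev}$ in place of $v_k^{\rm low}+\gamma$. If $\mathbb Z^k=\emptyset$ for finitely many $k$ and $v_{k+1}^{\rm lev}>v_k^{\rm lev}$ for finitely many $k$, then the conclusion of Theorem 1 holds for Algorithm 3.*

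*Proof* By (i) and (3), each oracle call in Step 0 either removes a point or makes $v^{\rm up}$ finite. So Step 0 ends, either with a correct report of infeasibility or with $v_k^{\rm low}\le v^*\le v_{k-1}^{\rm up}<\infty$. Later steps preserve these inequalities, so any point returned is $\delta$-optimal.

Suppose that the run is infinite. Eventually the level is nonincreasing and every iteration calls the oracle. As before, every large $k$ has an $h>k$ with $z^h=z^k$ and $k\in\mathcal O_h$. Since $z^h\in\mathbb Z^h$,

$$\underline v^k\ \le\ v_h^{\rm lev}\ <\ v_{h-1}^{\rm up}-\delta\ \le\ \bar v^k-\delta .\tag{8}$$

As $v_h^{\rm lev}\le v_k^{\rm lev}$, all late iterations are reducing. By (ii) and (3), one of them has $\bar v^k\le\underline v^k+\delta$, which contradicts (8). □

Theorem 4 of [1] assumes that the level *changes* finitely often. Theorem 3 contains that result and also permits infinitely many decreases of the level.

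## 5 Conclusions

Under the stated conditions on their parameters, the three inexact methods of [1] terminate for the same reason. In an infinite run, a late iterate can be revisited only if the oracle answered inaccurately there. Every late iterate is revisited, yet the accuracy control eventually forces an accurate answer. The argument relies on finiteness of the domain and on keeping the cuts, and we make no claim about continuous master variables or about methods that discard cuts infinitely often.
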